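\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\brho}{\boldsymbol{\rho}}

\title{\bf One Qubit against a Coalition:\\ The Value of a Stabilization Game for Monitored Ising Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well one agent can control her qubit when all the other agents unite against her, in a register of $N\ge3$ Ising-coupled qubits monitored along the $z$-axis with perfect efficiency. She applies a bounded transverse field of adjustable phase, and they apply any joint Hamiltonian to their own qubits. The initial state is pure, and her state costs are concave, Lipschitz and invariant under rotations about the $z$-axis. For all couplings, we prove that this zero-sum game has the same value as a one-qubit control problem with an explicit state-dependent dephasing rate. For the preparation of an eigenstate from a pure superposition, with equal couplings $j_N\to0$, the value exceeds its mean-field prediction by an amount of order $\min\{1,Nj_N^2\}$.
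\end{abstract}

\section{Introduction}

Measurement-based feedback steers a quantum system by acting on it in response to a continuous observation \cite{BvHJ,WM}. In a register, the controlled qubit interacts with neighbours that have detectors and controllers of their own. The interaction entangles the qubit with them, and their records in turn carry information about it. When the controllers have different aims, the problem is a differential game.

Dynamic quantum games were introduced by Kolokoltsov \cite{Kdyn}, who studied their Isaacs equations on the projective space of the whole system for special detection schemes, and solved a dynamic version of quantum coin flipping. The dimension of that space is exponential in the number of qubits, so large systems are studied through mean-field limits \cite{Kmfg,Ksurvey}. These limits are now known for graph interactions \cite{AACG}, in infinite dimension \cite{BGH}, and for mixed states and inefficient detectors \cite{Guo}. They are approximation results for couplings of order $1/N$, and they do not allow the agents to act jointly on their systems.

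Chalal, Amini, Amini and Lauri\`ere \cite{CAAL} proposed a game of stabilization for Ising-coupled qubits. Each agent monitors $\sigma_z$ and drives her qubit according to her \emph{local state}, the partial trace of the global filter. They discuss conflicting objectives qualitatively. This suggests a question that, to our knowledge, has not been considered: \emph{what cost can one agent guarantee if all the others play against her?}

The first objective of this paper is to answer it exactly. We let the agent, Alice, choose the phase of her drive, and we let her opponents apply any joint Hamiltonian to their qubits. Let $r=(x,y,z)$ be the Bloch vector of her local state and $J_2,\dots,J_N$ her couplings. Assume that $N\ge3$, that detection is perfect, that the register is initially pure, and that her state costs are concave, Lipschitz and rotation invariant. We prove that the value of the game is the optimal cost for a single monitored qubit whose coherences decay at the additional rate
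\begin{equation}\label{eq:intro}
\Gamma_0(r)=\frac12\sum_{k=2}^N\bigg[J_k^2-\bigg(|J_k|-2\sqrt{\frac{1-|r|^2}{x^2+y^2}}\,\bigg)_+^2\bigg].
\end{equation}
No limit is taken and the couplings need not be small. The formula reflects a dilemma of the coalition: it can dephase Alice only by becoming correlated with her, and its own detectors then disclose the correlation.

In the second part, we consider many weak couplings. By reading two scalar signals, Alice can make the coalition equivalent to dephasing at the constant rate $\nu=\frac12\sum_kJ_k^2$, and this is optimal up to $O(\max_k|J_k|)$. For the stabilization cost, a pure initial superposition and equal couplings $j_N\to0$, we deduce that the mean-field value is asymptotically correct if and only if $j_N=o(N^{-1/2})$. At the scaling $j_N=1/N$ of \cite{CAAL}, the correction has exact order $1/N$.

Several ingredients come from earlier work. Replacing an observable in an interaction by its measured signal, at the price of extra decoherence, is the mechanism of \cite{KTM,TD}. Cancelling phase noise by feeding a record forward appears in \cite{Szigeti,LC}. The evolution of the impurity that we use is familiar from rapid purification \cite{Jacobs,WB}. The link between concavity and the cost of revealing information goes back to \cite{AM}, and sampled feedback in differential games to \cite{KS}. Our contribution is the rate \eqref{eq:intro}, the strategies showing that it gives the value, and the resulting asymptotics.

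\paragraph*{Organization} Section~\ref{sec:not} fixes notation. Section~\ref{sec:filter} defines the game and derives the equation of the local state. Section~\ref{sec:one} studies the one-qubit problem, and Section~\ref{sec:game} proves that it gives the value. Section~\ref{sec:mf} treats large registers, and Section~\ref{sec:conc} lists the cases left open.

\section{Notations}\label{sec:not}

We write $\sigma=(\sigma_x,\sigma_y,\sigma_z)$ for the Pauli matrices, $\boldsymbol\sigma_1$ for their action on the first qubit, and $Z_l$ for $\sigma_z$ acting on qubit $l$. A qubit state $\frac12(\mathbf 1+r\cdot\sigma)$ is identified with the point $r=(x,y,z)$ of the closed unit ball $\mathbb B$. We set
\[
r_\perp=(x,y,0),\qquad s(r)=|r_\perp|,\qquad u(r)=1-|r|^2,\qquad c(r)=\sqrt{u(r)}.
\]
The rotation by the angle $\chi$ about $e_z=(0,0,1)$ is $O_\chi$. Vectors orthogonal to $e_z$ are called horizontal.

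Fix a horizon $T>0$, an amplitude $a>0$, an integer $N\ge3$ and real couplings $J_2,\dots,J_N$. Let $\mathbb D$ be the horizontal disc of radius $a$. Sums over $k$ run from $2$ to $N$, and
\[
\nu=\tfrac12\sum_kJ_k^2,\qquad j=\max_k|J_k|.
\]
The letter $\kappa$ denotes a positive constant that may change from line to line. A random variable is $O(h^p)$ if its $L^2$ norm is at most $\kappa h^p$.

Let $\mathcal C$ be the class of nonnegative, Lipschitz, concave functions on $\mathbb B$ that are invariant under every $O_\chi$. An invariant function is concave if and only if, as a function of $(s,z)$ on the half-disc $\{s\ge0,\ s^2+z^2\le1\}$, it is concave and nonincreasing in $s$. Hence, if $f\in\mathcal C$ has Lipschitz constant $L$ and $p,p'\in\mathbb B$, then
\begin{equation}\label{eq:mono}
|z(p)-z(p')|\le\delta\ \text{ and }\ s(p)\ge s(p')-\delta\quad\Longrightarrow\quad f(p)\le f(p')+2L\delta .
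\end{equation}
To see this, compare both values with the value at $(\min\{s(p),s(p')\},z(p))$.

We use a standard fact of filtering theory \cite[Ch.~3]{BC}. Let $(B^1,\dots,B^N)$ be an $(\mathcal F_\tau)$-Wiener process, and let $\mathcal G_\tau$ be generated by $\mathcal F_t$ and the increments of $B^1$ on $[t,\tau]$. If $X$ is progressive and square integrable and $\bar X_\tau=\E[X_\tau|\mathcal G_\tau]$, then
\begin{equation}\label{eq:cond}
\E\Big[\int_t^\tau X\,\dd\tau'\Big|\mathcal G_\tau\Big]=\int_t^\tau\bar X\,\dd\tau',\qquad
\E\Big[\int_t^\tau X\,\dd B^l\Big|\mathcal G_\tau\Big]=\delta_{l1}\int_t^\tau\bar X\,\dd B^1 .
\end{equation}

\section{Quantum Filtering Formalism}\label{sec:filter}

\subsection{Filtering equation and strategies}

Alice holds qubit $1$ and chooses $\alpha_t\in\mathbb D$. The coalition chooses a Hermitian operator $K_t$ on the other qubits, which also absorbs the couplings among them. The Hamiltonian is
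\[
\mathbf H_t=\alpha_t\cdot\boldsymbol\sigma_1+\sum_kJ_kZ_1Z_k+\mathbf 1\otimes K_t .
\]
With $z_l=\tr(Z_l\brho)$, the conditional state and the records satisfy
\begin{equation}\label{eq:N}
\begin{aligned}
\dd\brho&=-\mathrm i[\mathbf H,\brho]\,\dd t+\sum_{l=1}^N(Z_l\brho Z_l-\brho)\,\dd t+\sum_{l=1}^N(Z_l\brho+\brho Z_l-2z_l\brho)\,\dd W^l,\\
\dd Y^l&=\dd W^l+2z_l\,\dd t .
\end{aligned}
\end{equation}
We denote by $r_t$ the Bloch vector of Alice's local state.

\begin{definition}
A \emph{play} from a state $\brho_0$ consists of a filtered probability space with an $N$-dimensional Wiener process $W$, a progressive $\mathbb D$-valued process $\alpha$, a bounded progressive process $K$, and the solution of \eqref{eq:N}. The bound on $K$ may depend on the play. Given $\mathrm C,\mathrm F\in\mathcal C$, the cost of the play is
\begin{equation}\label{eq:cost}
\mathcal J=\E\Big[\int_0^T\big(\mathrm C(r_t)+\tfrac12|\alpha_t|^2\big)\dd t+\mathrm F(r_T)\Big].
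\end{equation}
A \emph{rule} gives a player's control as a non-anticipating Borel function of the history. Alice \emph{guarantees} $v$ if, for every $\delta>0$, she has a rule such that $\mathcal J\le v+\delta$ in every play in which she follows it. The coalition guarantees $v$ if the same holds for it with $\mathcal J\ge v-\delta$. A number guaranteed by both is the \emph{value}.
\end{definition}

The main example is the \emph{stabilization cost} $\mathrm C=\mathrm F=\ell$, where $\ell(r)=(1-z)/2$ is the infidelity with the excited state.

We recall the linear form of \eqref{eq:N}, see \cite{BG}. In every play, Girsanov's theorem gives an equivalent measure $\mathbb Q$ under which $Y$ is a Wiener process, and
\begin{equation}\label{eq:lin}
\begin{gathered}
\dd M=(-\mathrm i\mathbf H-\tfrac N2)M\,\dd t+\sum_{l=1}^NZ_lM\,\dd Y^l,\qquad M_0=\mathbf 1,\\
\brho_t=\frac{M_t\brho_0M_t^\dagger}{\tr(M_t\brho_0M_t^\dagger)},\qquad
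\frac{\dd\mathbb P}{\dd\mathbb Q}\Big|_{\mathcal F_t}=\tr(M_t\brho_0M_t^\dagger),\qquad \E_{\mathbb Q}[M_t^\dagger M_t]=\mathbf 1 .
\end{gathered}
\end{equation}
Conversely, these formulas define a play. In particular, pure states remain pure. Each rule used below is either a function of the records or is updated at finitely many fixed times. Solving \eqref{eq:lin} interval by interval shows that any such rule of Alice and any such rule of the coalition are followed in a common play.

\subsection{Dynamics of the local state}

An isolated monitored qubit has drift and diffusion coefficients
\[
\mathcal L(r,\alpha)=2\alpha\times r-2r_\perp,\qquad \mathcal R(r)=2(e_z-zr).
\]
The other qubits act on Alice through the numbers $z_k$ and the covariance vectors
\[
q_k=\tr(\brho\,\boldsymbol\sigma_1Z_k)-z_kr\in\mathbb R^3 .
\]

\begin{lemma}\label{lem:local}
We have $|q_k|\le c(r)$. Let $\mu_k$ be bounded progressive processes, and let $\dd\chi=\sum_k(\mu_k\dd W^k+2J_kz_k\dd t)$. Then $\tilde r=O_{-\chi}r$ and $\tilde\alpha=O_{-\chi}\alpha$ satisfy
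\begin{equation}\label{eq:frame}
\dd\tilde r=\mathcal L(\tilde r,\tilde\alpha)\,\dd t+\mathcal R(\tilde r)\,\dd W^1+O_{-\chi}\Big(b\,\dd t+\sum_k\xi_k\,\dd W^k\Big),
\end{equation}
where
\[
\xi_k=2q_k-\mu_k\,e_z\times r,\qquad b=\sum_k\Big(2(J_k-\mu_k)\,e_z\times q_k-\tfrac12\mu_k^2\,r_\perp\Big).
\]
\end{lemma}

\begin{proof}
Let $w$ be the probability of $Z_k=1$, and let $r^\pm$ be Alice's states conditional on $Z_k=\pm1$. Then $r=wr^++(1-w)r^-$ and $q_k=2w(1-w)(r^+-r^-)$. Since
\[
1\ge w|r^+|^2+(1-w)|r^-|^2=|r|^2+w(1-w)|r^+-r^-|^2,
\]
we get $|q_k|^2\le4w(1-w)c^2\le c^2$.

The operator $\mathbf 1\otimes K$ commutes with $\boldsymbol\sigma_1$. Testing \eqref{eq:N} against $\boldsymbol\sigma_1$ therefore gives
\[
\dd r=\mathcal L(r,\alpha)\,\dd t+\mathcal R(r)\,\dd W^1+2\sum_kJ_k\,e_z\times(z_kr+q_k)\,\dd t+2\sum_kq_k\,\dd W^k .
\]
By It\^o's formula,
\[
O_\chi\,\dd\tilde r=\dd r-e_z\times r\,\dd\chi-\tfrac12\sum_k\mu_k^2r_\perp\dd t-2\sum_k\mu_k\,e_z\times q_k\,\dd t .
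\]
As $\mathcal L$ and $\mathcal R$ are equivariant under $O_\chi$, this is \eqref{eq:frame}.
\end{proof}

The coefficients of \eqref{eq:frame} are bounded independently of $K$, although $q_k$ may vary arbitrarily fast.

\section{One-Qubit Optimal Control}\label{sec:one}

\subsection{The effective dephasing rate}

For $\lambda\in[0,1]$ and $r\in\mathbb B$, define $c_\lambda=\sqrt{u+\lambda}$ and
\[
\mu_k^\lambda(r)=\mathrm{sgn}(J_k)\min\{|J_k|,\,2c_\lambda/s\},\qquad
\Gamma_\lambda=\sum_k\big(J_k\mu_k^\lambda-\tfrac12(\mu_k^\lambda)^2\big),\qquad \varphi_\lambda=s\,\Gamma_\lambda,
\]
with $\mu_k^\lambda=J_k$ when $s=0$. Then $0\le\Gamma_\lambda\le\nu$, and $\Gamma_0$ is the rate \eqref{eq:intro}. The parameter $\lambda$ regularizes it at the pure states.

\begin{lemma}\label{lem:phi}
The function $\Gamma_\lambda$ is Lipschitz on $\mathbb B$ for $\lambda>0$, and $\Gamma_0$ is Lipschitz on $\{u\ge m\}$ for every $m>0$. The function $\varphi_\lambda$ is concave in $(s,z)$, it converges uniformly to $\varphi_0$ as $\lambda\to0$, and
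\begin{equation}\label{eq:dual}
\varphi_\lambda=\sum_k\Big(2c_\lambda|J_k-\mu_k^\lambda|+\tfrac12(\mu_k^\lambda)^2s\Big).
\end{equation}
\end{lemma}

\begin{proof}
Where $c_\lambda$ is bounded below, $\mu_k^\lambda$ is constant for small $s$. This gives the Lipschitz claims. For \eqref{eq:dual}, check each term in the two cases $\mu_k^\lambda=J_k$ and $2c_\lambda=|\mu_k^\lambda|s$. Next, for $s>0$,
\begin{equation}\label{eq:primal}
\varphi_\lambda=\sum_k\ \max_{0\le m\le c_\lambda}\Big(2|J_k|m-\frac{2m^2}{s}\Big),
\end{equation}
with maximizer $m=|\mu_k^\lambda|s/2$. The bracket is jointly concave in $(m,s)$, and the set $\{m\ge0,\ m^2+s^2+z^2\le1+\lambda\}$ is convex. So $\varphi_\lambda$ is concave for $s>0$, and up to $s=0$ by continuity. Formula \eqref{eq:primal} also gives $0\le\varphi_\lambda-\varphi_0\le2\sqrt\lambda\sum_k|J_k|$.
\end{proof}

For a rate $\Gamma\ge0$, consider the controlled equation
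\begin{equation}\label{eq:one}
\dd g=\big(\mathcal L(g,\beta)-\Gamma(g)g_\perp\big)\dd t+\mathcal R(g)\,\dd W,\qquad g_0=r .
\end{equation}
Evaluating $u,s,z$ at $g_t$, It\^o's formula gives
\begin{equation}\label{eq:u}
\dd u=\big(-4(1-z^2)u+2\Gamma s^2\big)\dd t-4zu\,\dd W .
\end{equation}
Thus $u_t\ge u_0\exp(-8t-4\int_0^tz\,\dd W)$. It follows that \eqref{eq:one} has a unique $\mathbb B$-valued solution when $\Gamma$ is Lipschitz, and also when $\Gamma=\Gamma_0$ and $|r|<1$. By Doob's inequality, for $|r|<1$,
\begin{equation}\label{eq:away}
\mathbb P\big(\inf_{t\le T}u_t\le m\big)\to0\quad\text{as }m\to0,\text{ uniformly in }\beta .
\end{equation}

\begin{definition}
In these cases, $\V[\Gamma](r)$ is the infimum of \eqref{eq:cost}, evaluated on $(g,\beta)$, over all filtered spaces carrying a Wiener process $W$ and all progressive $\mathbb D$-valued controls $\beta$.
\end{definition}

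\begin{lemma}\label{lem:stab}
Let $|r|<1$ and let $g$ solve \eqref{eq:one} with $\Gamma=\Gamma_0$. Let $p$ be a continuous adapted $\mathbb B$-valued process satisfying the same integral equation up to an additive error $\mathcal E_t$. If $\E\sup_t|\mathcal E_t|^2\to0$, then $\E\sup_t|p_t-g_t|\to0$, uniformly in the space and the control. In particular, $\V[\Gamma_\lambda](r)\to\V[\Gamma_0](r)$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
Fix $0<m<u(r)$. Let $\tau$ be the first time at which $u(g)\le m$ or $|p-g|\ge m/4$. Until then both processes lie in $\{u\ge m/2\}$, where the coefficients are Lipschitz. Gronwall's lemma gives
\[
\E\sup_{t\le\tau\wedge T}|p_t-g_t|^2\le\kappa_m\,\E\sup_t|\mathcal E_t|^2 .
\]
Hence $\mathbb P(\tau\le T)\le\mathbb P(\inf_tu(g_t)\le m)+16\kappa_mm^{-2}\,\E\sup_t|\mathcal E_t|^2$. Let the error tend to zero, then let $m\to0$ and use \eqref{eq:away}. The last claim follows from the uniform convergence of $\varphi_\lambda$.
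\end{proof}

\subsection{Dynamic programming and concavity}

Let $\Gamma$ be either a nonnegative constant or $\Gamma_\lambda$ with $\lambda>0$. For an integer $\bar n$, set $h=T/\bar n$, $t_n=nh$ and $D(r)=r-h\Gamma(r)r_\perp$. Let $g_h^{r,\beta}$ be the state at time $h$ of the isolated qubit, that is, of \eqref{eq:one} with rate zero and constant control $\beta$. Define $U_{\bar n}=\mathrm F$ and
\begin{equation}\label{eq:dp}
U_n(r)=\min_{\beta\in\mathbb D}\Big\{h\,\mathrm C(r)+\tfrac h2|\beta|^2+\E\,U_{n+1}\big(D(g_h^{r,\beta})\big)\Big\}.
\end{equation}
We fix Borel minimizers $\beta_n(r)$, which exist by continuity and compactness.

\begin{lemma}\label{lem:dp}
For small $h$, the functions $U_n$ belong to $\mathcal C$ and have Lipschitz constants bounded independently of $n$ and $h$. Moreover, $U_0\to\V[\Gamma]$ pointwise as $h\to0$. Consequently $\V[\Gamma]\in\mathcal C$, and $\V[\Gamma]$ is nondecreasing in $\Gamma$ among constant rates. The infimum defining $\V[\Gamma]$ is approached by step controls that are Borel functions of the past of $W$.
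\end{lemma}

\begin{proof}
Let $f\in\mathcal C$. In the variables $(s,z)$, the map $D$ replaces $s$ by $s-hs\Gamma$. This function is convex by Lemma~\ref{lem:phi}. For small $h$ it is also nonnegative and nondecreasing in $s$. Since $f$ is concave and nonincreasing in $s$, we obtain $f\circ D\in\mathcal C$.

The homogeneous extension $\hat f(\varrho)=\tr(\varrho)f(\varrho/\tr\varrho)$ is concave on positive matrices. By the one-qubit version of \eqref{eq:lin}, $\E f(g_h^{r,\beta})=\E_{\mathbb Q}\hat f(M_h\varrho M_h^\dagger)$ with $\varrho=\frac12(\mathbf 1+r\cdot\sigma)$. This is concave in $r$. The minimum over $\beta$ preserves concavity, and it is rotation invariant because $\mathbb D$ is. Each step multiplies the Lipschitz constant by at most $1+\kappa h$ and adds at most $\kappa h$. This proves the first claim.

For an adapted control that is constant on each grid interval, set $X_0=r$ and $X_{n+1}=D(g_h^{X_n,\beta_{t_n}})$, using the increments of $W$ on $[t_n,t_{n+1}]$. One step differs from an Euler step for \eqref{eq:one} by a term that is $O(h)$ and has conditional mean $O(h^{3/2})$. The discrete Gronwall lemma gives $X_n-g_{t_n}=O(h^{1/2})$, uniformly in $n$ and in the control. By \eqref{eq:dp}, $U_0(r)$ is the least discretized cost of $X$, and it is attained by the controls $\beta_n(X_n)$. Every progressive control is an $L^2(\dd t\otimes\dd\mathbb P)$ limit of step controls as $h\to0$. This proves the convergence and the last claim. Finally, $f\circ D$ increases with a constant rate, and \eqref{eq:dp} preserves order.
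\end{proof}

\section{Game against a Coalition}\label{sec:game}

\subsection{The value}

\begin{theorem}\label{thm:value}
Let $N\ge3$, $J_2,\dots,J_N\in\mathbb R$ and $\mathrm C,\mathrm F\in\mathcal C$. Set $\V^\star(r)=\V[\Gamma_0](r)$ for $|r|<1$. For $|r|=1$, the limit $\V^\star(r)=\lim_{\theta\uparrow1}\V^\star(\theta r)$ exists. If $\brho_0$ has local state $r\in\mathbb B$, then:
\begin{itemize}
\item \textbf{Alice} guarantees $\V^\star(r)$, with rules that read only her local state at finitely many times.
\item \textbf{The coalition} guarantees $\V^\star(r)$, provided that $\brho_0$ is pure.
\end{itemize}
Hence the game has the value $\V^\star(r)$ from every pure initial state with local state $r$.
\end{theorem}

\begin{proof}
\emph{Step 1: Alice guarantees $\V[\Gamma_\lambda](r)$ for every $\lambda>0$.} Use \eqref{eq:dp} with $\Gamma=\Gamma_\lambda$, and let Alice apply $\beta=\beta_n(r_{t_n})$ on $[t_n,t_{n+1})$. Consider any play in which she does so. The constants below do not depend on $K$, $n$ or $h$.

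Write $t=t_n$. On $[t,t+h]$, apply Lemma~\ref{lem:local} with $\chi_t=0$ and the frozen gains $\mu_k=\mu_k^\lambda(r_t)$. Let $g$ be the isolated qubit started from $r_t$ at time $t$, with control $\beta$ and noise $W^1$. Put $\Delta=\tilde r-g$. All coefficients are bounded, so $\chi_\tau$, $r_\tau-r_t$, $g_\tau-r_t$ and $\Delta_\tau$ have $L^4$ norms at most $\kappa\sqrt h$. As $\mathcal R$ is quadratic,
\[
\mathcal L(\tilde r,\tilde\alpha)-\mathcal L(g,\beta)=O(h^{1/2}),\qquad \mathcal R(\tilde r)-\mathcal R(g)=\mathcal R'(g)\Delta+O(h).
\]
Condition on $\mathcal G_\tau$ as in \eqref{eq:cond}, with $B=W$. The process $g$ is $\mathcal G$-adapted, and the integrals against $W^2,\dots,W^N$ vanish. Thus
\[
\bar\Delta_\tau=\E\Big[\int_t^\tau O_{-\chi}b\,\dd\tau'\Big|\mathcal G_\tau\Big]+\int_t^\tau\mathcal R'(g)\bar\Delta\,\dd W^1+O(h^{3/2}).
\]
Gronwall's lemma gives $\bar\Delta_\tau=O(h)$, so the stochastic integral is $O(h^{3/2})$.

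By Lemma~\ref{lem:local}, $|q_k(\tau)|\le c_\lambda(r_\tau)=c_\lambda(r_t)+O(h^{1/2})$. Write now $g$ for $g_{t+h}$, and let $p=\E[\tilde r_{t+h}|\mathcal G_{t+h}]\in\mathbb B$. The formula for $b$ yields
\[
p=g-\tfrac h2\sum_k\mu_k^2\,g_\perp+hw+O(h^{3/2}),
\]
where $w$ is horizontal and $|w|\le2c_\lambda(r_t)\sum_k|J_k-\mu_k|$. Therefore $z(p)=z(g)+O(h^{3/2})$. By \eqref{eq:dual} and the Lipschitz continuity of $\varphi_\lambda$,
\[
s(p)\ge s(g)-h\varphi_\lambda(r_t)+O(h^{3/2})=s(D(g))+O(h^{3/2}).
\]
Rotation invariance, Jensen's inequality and \eqref{eq:mono} now give
\[
\E\,U_{n+1}(r_{t+h})=\E\,U_{n+1}(\tilde r_{t+h})\le\E\,U_{n+1}(p)\le\E\,U_{n+1}(D(g))+\kappa h^{3/2}.
\]
Since $\beta$ is a minimizer in \eqref{eq:dp},
\[
\E\Big[\int_t^{t+h}\big(\mathrm C(r_\tau)+\tfrac12|\beta|^2\big)\dd\tau+U_{n+1}(r_{t+h})\Big]\le\E\,U_n(r_t)+\kappa h^{3/2}.
\]
Summing over $n$ gives $\mathcal J\le U_0(r)+\kappa\sqrt h$, and Lemma~\ref{lem:dp} completes the step.

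\emph{Step 2: removing $\lambda$.} If $|r|<1$, Lemma~\ref{lem:stab} shows that Alice guarantees $\V^\star(r)$. If $|r|=1$, concavity and nonnegativity give $\V[\Gamma_\lambda](r)\le\theta^{-1}\V[\Gamma_\lambda](\theta r)$ for $0<\theta<1$. She then guarantees $\liminf_{\theta\uparrow1}\V^\star(\theta r)$.

\emph{Step 3: the state that the coalition maintains.} For each $r\in\mathbb B$ we construct a pure state $\Psi(r)$ of the register with local state $r$ and
\begin{equation}\label{eq:target}
2q_k=\mu_k^0(r)\,e_z\times r\qquad\text{for all }k .
\end{equation}
Let $\mathbf n=e_z\times r/s$, or $\mathbf n=(1,0,0)$ if $s=0$. As $\mathbf n\perp r$, the vectors $r\pm c\,\mathbf n$ are the Bloch vectors of two pure states $\psi_\pm$. Put $\eta_k=\mu_k^0(r)s/(2c)\in[-1,1]$, with $\eta_k=0$ if $c=0$. In all cases $2\eta_kc\,\mathbf n=\mu_k^0(r)\,e_z\times r$. Choose an orthonormal basis $\phi_k^\pm$ of qubit $k$ with $\langle\phi_k^\pm,\sigma_z\phi_k^\pm\rangle=\pm\eta_k$, and set
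\[
\Psi(r)=\frac1{\sqrt2}\Big(\psi_+\otimes\bigotimes_k\phi_k^++\psi_-\otimes\bigotimes_k\phi_k^-\Big).
\]
Since $N\ge3$, passing to the marginal on qubits $1$ and $k$ traces out at least one other qubit, which removes the cross terms. That marginal is the equal mixture of $\psi_+\otimes\phi_k^+$ and $\psi_-\otimes\phi_k^-$. So the local state is $r$, and $z_k=0$ and $q_k=\eta_kc\,\mathbf n$. This proves \eqref{eq:target}.

\emph{Step 4: the coalition's rule when $|r|<1$.} Let $\brho_0$ be pure. At time $t_n$, both $\brho_{t_n}$ and $\Psi(r_{t_n})$ purify Alice's local state. They are therefore related by a unitary on the coalition's qubits \cite{HJW}. Write this unitary as $e^{-\mathrm iS_n}$ with $\|S_n\|\le\pi$. All these choices can be made Borel functions of $\brho_{t_n}$. For $h<1$, the coalition applies $K=S_n/h^2$ on $[t_n,t_n+h^2)$, and $K=0$ on the rest of the interval.

In the interaction picture with respect to $K$, the coefficients of \eqref{eq:N} are bounded independently of $h$ and $\alpha$. Hence
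\[
\brho_\tau-|\Psi(r_{t_n})\rangle\langle\Psi(r_{t_n})|=O(h^{1/2})\qquad\text{for }\tau\in[t_n+h^2,t_{n+1}].
\]
Apply Lemma~\ref{lem:local} on $[0,T]$ with $\chi_0=0$ and $\mu_k=\mu_k^0(r_t)$. The vector $\mu_k^0(r)\,e_z\times r$ has length $\min\{|J_k|s,2c\}$ and is continuous on $\mathbb B$. So $\xi_k$ is a uniformly continuous function of $\brho$, and it vanishes at the states $\Psi(r)$. It follows that $\E\int_0^T\sum_k|\xi_k|^2\dd t\to0$ as $h\to0$, uniformly over the plays in which the rule is followed. Moreover, substituting $2q_k=\xi_k+\mu_k\,e_z\times r$ gives
\[
b=-\Gamma_0(r)\,r_\perp+\sum_k(J_k-\mu_k)\,e_z\times\xi_k .
\]
By \eqref{eq:frame} and Doob's inequality, $\tilde r$ solves \eqref{eq:one} with rate $\Gamma_0$, control $\tilde\alpha$ and noise $W^1$, up to an error with $\E\sup_t|\mathcal E_t|^2\to0$. The exact solution has cost at least $\V^\star(r)$. The cost is rotation invariant, so Lemma~\ref{lem:stab} gives $\mathcal J\ge\V^\star(r)-o(1)$, uniformly over these plays.

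\emph{Step 5: the coalition's rule when $|r|=1$.} A pure $\brho_0$ now corresponds to a product vector $\psi\otimes\Phi$. Take unit vectors $\psi'\perp\psi$ and $\Phi'\perp\Phi$, and let $\brho_0^\theta$ be the pure state
\[
\sqrt{\tfrac{1+\theta}2}\;\psi\otimes\Phi+\sqrt{\tfrac{1-\theta}2}\;\psi'\otimes\Phi' .
\]
Its local state is $\theta r$, and it tends to $\brho_0$ as $\theta\uparrow1$. The coalition applies the rule of Step~4 to the normalization of $M_t\brho_0^\theta M_t^\dagger$, which it computes from the past records and controls.

Given such a play, replace $\brho_0$ by $\brho_0^\theta$ in \eqref{eq:lin}, keeping $\mathbb Q$, $\alpha$ and $K$. This produces a play from $\brho_0^\theta$ in which the rule of Step~4 is followed. The homogeneous extensions of $\mathrm C$ and $\mathrm F$ are Lipschitz in trace norm, the control cost is bounded, and
\[
\E_{\mathbb Q}\|M_t(\brho_0-\brho_0^\theta)M_t^\dagger\|_1\le\E_{\mathbb Q}\tr\big(M_t|\brho_0-\brho_0^\theta|M_t^\dagger\big)=\|\brho_0-\brho_0^\theta\|_1 .
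\]
The costs of the two plays therefore differ by at most $\kappa\|\brho_0-\brho_0^\theta\|_1$, with $\kappa$ independent of $h$ and $\theta$. So the coalition guarantees $\limsup_{\theta\uparrow1}\V^\star(\theta r)$. Comparing with Step~2 in a common play shows that the limit exists, and the theorem follows.
\end{proof}

\begin{remark}
Formula \eqref{eq:primal} expresses the coalition's dilemma. A covariance of size $m$ in the direction $\mathrm{sgn}(J_k)\mathbf n$ shrinks $s$ at speed $2|J_k|m$. The detector of qubit $k$ then produces a martingale whose It\^o correction restores $2m^2/s$. Positivity of the state imposes $m\le c$. Note also that $z_k=0$ in $\Psi(r)$, so the states maintained by the coalition exert no mean field at all.
\end{remark}

\begin{remark}
Couplings may vanish, so Theorem~\ref{thm:value} covers a single opponent who owns one spare monitored qubit. Alice's guarantee holds in particular against opponents with the local controls of \cite{CAAL}. The coalition's guarantee holds in particular when Alice drives only along the $x$-axis.
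\end{remark}

\subsection{Feedback from two signals}

The local state is a marginal of a $2^N\times2^N$ filter and depends on $K$. We next give a rule that needs neither the filter nor $K$.

\begin{theorem}\label{thm:blind}
Let $\mathrm C,\mathrm F\in\mathcal C$, and let $\brho_0$ be any state with local state $r$. Alice guarantees $\V[\nu](r)$ with rules that read only $Y^1$ and $\chi=\sum_kJ_kY^k$. Under each of these rules, the law of $Y^1$ does not depend on $K$. If $\mathrm C$ and $\mathrm F$ are affine, neither does the cost.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dp}, choose a $\delta$-optimal step control $\beta$ for $\V[\nu](r)$, given as a function of the past of the driving noise. Alice solves \eqref{eq:one} with rate $\nu$ and this control, interval by interval, with the noise replaced by $\dd\widehat W=\dd Y^1-2z(g)\dd t$. Then $g$ and $\beta$ are adapted to $Y^1$. She applies $\alpha=O_\chi\beta$.

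In Lemma~\ref{lem:local}, take $\mu_k=J_k$. The angle is then $\sum_kJ_kY^k$, and $\tilde\alpha=\beta$ and $b=-\nu r_\perp$. Let $\Lambda_t=\exp(2\int_0^tz_1\dd Y^1-2\int_0^tz_1^2\dd\tau)$. Under $\mathbb Q^1=\Lambda_T^{-1}\mathbb P$, the process $(Y^1,W^2,\dots,W^N)$ is a Wiener process. With $m=\Lambda\tilde r$, It\^o's formula gives
\[
\dd\Lambda=2\,m\cdot e_z\,\dd Y^1,\qquad
\dd m=\big(\mathcal L(m,\beta)-\nu m_\perp\big)\dd t+2\Lambda e_z\,\dd Y^1+\Lambda\,O_{-\chi}\sum_k\xi_k\,\dd W^k .
\]
By \eqref{eq:cond}, the $\mathbb Q^1$-conditional expectation of $(\Lambda,m)$ given $Y^1$ solves this linear system without its last term. So does $(\Lambda^g,\Lambda^gg)$, where $\Lambda^g$ is defined like $\Lambda$ with $z(g)$ in place of $z_1$. By uniqueness the two coincide.

Thus the law of $Y^1$ under $\mathbb P$ has density $\Lambda_T^g$ with respect to Wiener measure, whatever $K$ is, and $\widehat W$ is a Wiener process. Bayes' formula gives $g_t=\E[\tilde r_t\,|\,Y^1_\tau,\ \tau\le t]$. By rotation invariance and Jensen's inequality, $\mathcal J$ is at most the cost of $(g,\beta)$, with equality for affine costs. The latter cost is at most $\V[\nu](r)+\delta$.
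\end{proof}

Equation \eqref{eq:one} with rate $\nu$ is the filter of an isolated qubit with coupling operator $\sqrt{1+\nu/2}\,\sigma_z$ and detection efficiency $(1+\nu/2)^{-1}$. Under this rule, the rest of the register acts on Alice as an imperfection of her own detector.

\section{Mean-Field Setting}\label{sec:mf}

\subsection{Many weak couplings}

The rule of Theorem~\ref{thm:blind} is nearly optimal as soon as each coupling is small.

\begin{theorem}\label{thm:weak}
For $\mathrm C,\mathrm F\in\mathcal C$ and $r\in\mathbb B$,
\[
0\le\V[\nu](r)-\V^\star(r)\le\kappa\,j\min\{1,\sqrt\nu\},
\]
where $\kappa$ depends only on $T$ and the Lipschitz constants of $\mathrm C$ and $\mathrm F$.
\end{theorem}

\begin{proof}
The left inequality follows from Theorems~\ref{thm:value} and~\ref{thm:blind}, applied in a common play from a purification of $r$. For the right one, we may assume $j>0$. By taking radial limits, we may also assume $|r|<1$.

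Let $g$ and $g'$ solve \eqref{eq:one} with rates $\Gamma_0$ and $\nu$, and with the same control and noise. Evaluate $c,s,z,\Gamma_0$ at $g$, and let $I$ be the indicator of $\{c\le j/2\}$. Then $0\le\nu-\Gamma_0\le\nu I$. When $I=1$ we have $|\mu_k^0|\ge2c|J_k|/j$, so $\Gamma_0\ge\frac12\sum_k|J_k\mu_k^0|\ge2\nu c/j$. By \eqref{eq:u},
\[
\dd c=\big(-2c+\Gamma_0s^2/c\big)\dd t-2zc\,\dd W .
\]
Take $f(c)=j(1-e^{-c/j})$. It satisfies $0\le f\le j$ and $2cf'+2c^2|f''|\le2j$, and $f'\ge\frac12$ when $I=1$. The drift of $f(c)$ is therefore at least $\nu s^2I/j-2j$, whence
\begin{equation}\label{eq:occ}
\E\int_0^T\nu s^2I\,\dd t\le(1+2T)j^2 .
\end{equation}
The difference $\Delta=g-g'$ satisfies
\[
\dd\Delta=\big(2\beta\times\Delta-(2+\nu)\Delta_\perp+(\nu-\Gamma_0)g_\perp\big)\dd t+\big(\mathcal R(g)-\mathcal R(g')\big)\dd W,
\]
and $|\mathcal R(g)-\mathcal R(g')|\le4|\Delta|$. The drift of $|\Delta|^2$ is at most
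\[
16|\Delta|^2-2\nu|\Delta_\perp|^2+2\nu sI|\Delta_\perp|\le16|\Delta|^2+\tfrac12\nu s^2I .
\]
With \eqref{eq:occ}, this gives $\E|\Delta_t|\le\kappa j$. Also, for $\delta>0$ the drift of $(|\Delta|^2+\delta)^{1/2}$ is at most $8(|\Delta|^2+\delta)^{1/2}+\nu sI$. Letting $\delta\to0$ and using the Cauchy--Schwarz inequality with \eqref{eq:occ}, we get
\[
\E|\Delta_t|\le e^{8T}\,\E\int_0^T\nu sI\,\dd\tau\le\kappa j\sqrt\nu .
\]
Both bounds are uniform in the control, and the costs are Lipschitz.
\end{proof}

\subsection{The price of opposition in state preparation}

In the mean-field equation of \cite{CAAL}, the population acts on Alice through a deterministic field along $z$. A rotating frame removes this field. With a drive of adjustable phase, the mean-field prediction for her optimal cost is thus $\V[0](r)$, whatever the population does. To compare it with the true value, we first treat $\nu$ as a free parameter.

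\begin{lemma}\label{lem:nu}
Let $\mathrm C=\mathrm F=\ell$, $|r|=1$ and $|z(r)|<1$. The map $\nu\mapsto\V[\nu](r)$ is Lipschitz on $[0,\infty)$. There is $\kappa=\kappa(T,a,r)$ such that, for all $\nu>0$,
\[
\kappa^{-1}\min\{1,\nu\}\le\V[\nu](r)-\V[0](r)\le\kappa\min\{1,\nu\},\qquad
0\le(1+T)\ell(r)-\V[\nu](r)\le\kappa/\nu .
\]
\end{lemma}

\begin{proof}
Consider two solutions of \eqref{eq:one} with constant rates $\nu,\nu'$ and the same control and noise. The argument at the end of the preceding proof gives
\begin{equation}\label{eq:lipnu}
\E|g_t-g'_t|\le Te^{8T}|\nu-\nu'| .
\end{equation}
This proves Lipschitz continuity. Next, the cost on $[t,T]$ from a point $p$ equals
\begin{equation}\label{eq:costid}
(1+T-t)\ell(p)+\E\int_t^T\Big(\tfrac12|\beta|^2-(1+T-\tau)\,(\beta\times g)\cdot e_z\Big)\dd\tau .
\end{equation}
The integrand vanishes for $\beta=0$ and is always at least $-\frac12(1+T)^2s(g)^2$. By \eqref{eq:u}, $2\nu\,\E\int_0^Ts^2\dd\tau\le1+4T$. These facts prove every claim except the lower bound on $\V[\nu]-\V[0]$. By the monotonicity in Lemma~\ref{lem:dp}, it suffices to prove that bound for small $\nu$.

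Let $v(t,\cdot)$ be the value function of the isolated qubit on $[t,T]$. By Lemma~\ref{lem:dp}, it lies in $\mathcal C$ with a Lipschitz constant uniform in $t$. It is continuous and satisfies the dynamic programming principle \cite[Ch.~IV]{FS}. Set $G(t,p)=v(t,z(p)e_z)-v(t,p)\ge0$. For $h\nu\le1$, concavity gives
\[
v(t,p-h\nu p_\perp)\ge v(t,p)+h\nu\,G(t,p).
\]
Let $g$ solve \eqref{eq:one} with rate $\nu$ and any control. Let $p$ be the state at $t_{n+1}$ of the isolated qubit started from $g_{t_n}$ with the same control and noise. By Gronwall's lemma, $g_{t_{n+1}}=p-h\nu p_\perp+O(h^{3/2})$. The dynamic programming principle then yields
\[
\E\Big[\int_{t_n}^{t_{n+1}}\big(\ell(g)+\tfrac12|\beta|^2\big)\dd\tau+v(t_{n+1},g_{t_{n+1}})\Big]\ge\E\,v(t_n,g_{t_n})+h\nu\,\E\,G(t_{n+1},g_{t_{n+1}})-\kappa h^{3/2}.
\]
Summing and letting $h\to0$, we find that the cost of $(g,\beta)$ is at least
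\begin{equation}\label{eq:gap}
\V[0](r)+\nu\int_0^T\E\,G(t,g_t)\,\dd t .
\end{equation}

We bound $G$ from below for small $\varepsilon=T-t$. Starting from $z(p)e_z$, we have $s(g)=O(\varepsilon^{1/2})$, so \eqref{eq:costid} gives $v(t,z(p)e_z)\ge(1+\varepsilon)\ell(p)-\kappa\varepsilon^2$. Starting from $p$, use the constant control $\beta=a'\,p\times e_z$ in \eqref{eq:costid}, where $a'=\min\{a,1\}$. Together these give
\begin{equation}\label{eq:G}
G(T-\varepsilon,p)\ge\tfrac12a'\varepsilon\,s(p)^2-\kappa\varepsilon^{3/2}.
\end{equation}

It remains to bound $\E\,s(g_t)^2$ from below. For $\nu=0$ the state stays pure, so $s^2=1-z^2$. The process $z$ has drift bounded by $2a$ and diffusion coefficient $2(1-z^2)$. Fix $\zeta$ with $|z(r)|<\zeta<1$, and put $w=(\zeta^2-z^2)_+$. The drift of $w^3$ is at least
\[
w\big(48z^2(1-\zeta^2)^2-12(1+a)w\big).
\]
This is nonnegative for small $w$, and hence is at least $-\kappa w^3$ everywhere. Therefore $\E\,s(g_t)^2\ge\E\,w_t^3\ge e^{-\kappa T}w_0^3>0$. By \eqref{eq:lipnu}, half of this bound persists for small $\nu$, uniformly in the control. With \eqref{eq:G} and $G\ge0$, the integral in \eqref{eq:gap} is then bounded below by a positive constant.
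\end{proof}

\begin{theorem}\label{thm:mf}
Take the stabilization cost and equal couplings $J_k=j_N>0$ with $j_N\to0$. Let the register start in a pure state with a fixed local state $r$, where $|r|=1$ and $|z(r)|<1$. The value $\V_N^\star$ of the game satisfies, for all large $N$,
\[
\kappa^{-1}\min\{1,Nj_N^2\}\le\V_N^\star-\V[0](r)\le\kappa\min\{1,Nj_N^2\},
\]
with $\kappa=\kappa(T,a,r)$. Moreover:
\begin{itemize}
\item \textbf{Mean-field scaling.} If $j_N=1/N$, then $\V_N^\star=\V[\frac1{2N}](r)+O(N^{-3/2})$, and $\V_N^\star-\V[0](r)$ has exact order $1/N$.
\item \textbf{Critical scaling.} If $\sqrt N\,j_N\to\gamma\in(0,\infty)$, then $\V_N^\star\to\V[\gamma^2/2](r)>\V[0](r)$.
\item \textbf{Jamming.} If $\sqrt N\,j_N\to\infty$, then $\V_N^\star\to(1+T)\ell(r)$, the cost of applying no control.
\end{itemize}
\end{theorem}

\begin{proof}
Here $\nu=(N-1)j_N^2/2$. The error in Theorem~\ref{thm:weak} is at most $\kappa\nu\sqrt{2/(N-1)}$ when $\nu\le1$, and at most $\kappa j_N$ when $\nu>1$. In both cases it is $o(\min\{1,\nu\})$. All the statements now follow from Lemma~\ref{lem:nu}.
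\end{proof}

\section{Conclusions}\label{sec:conc}

For pure initial states and costs in $\mathcal C$, the game between one monitored qubit and a coalition of its Ising neighbours reduces exactly to a control problem on the Bloch ball. When the register is mixed, when $N=2$, or when the opponents can only act locally, Steps~1 and~2 of the proof of Theorem~\ref{thm:value} still bound Alice's cost from above, but we have not determined the value. If her drive has a fixed axis, rotation invariance is lost and only the lower bound remains. These cases, and the long-run average cost, are natural next problems.

\end{document}
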